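# The Exact Error Floor and a Sharp Convergence Rate for Federated Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness constraints turn federated learning (FL) into a minimax problem. When every local risk satisfies the Polyak–Łojasiewicz (PL) condition in the model and is strongly concave in the multiplier, the analysis of Dunda and Song gives convergence at rate $\mathcal O(T^{-2/3})$ to a heterogeneity-dependent error floor. We determine the smallest possible floor $\Xi$ and the rate at which it can be approached. With $N$ equally weighted clients, $E$ minibatches per client and round, and $T\to\infty$ rounds, our algorithm has expected error at most

$$\Xi+\frac{1+o(1)}{NET}\Big(\frac{\beta^2B_w^2}{2\mu}+\frac{B_\lambda^2}{2\rho}\Big).$$

Here $\mu,\rho$ are the curvature constants, $B_w^2,B_\lambda^2$ are the gradient variances, and $\beta$ is the multiplicative dissimilarity constant. A lower bound for all randomized gradient-based algorithms matches the floor and the first noise coefficient exactly. It matches the second coefficient within a factor $1+4\mu\rho/L^2$, where $L$ is the smoothness constant.

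## I. Introduction

A model trained by FL often has to meet a constraint, such as equal loss on two demographic groups. Attaching a multiplier $\lambda$ to the constraint gives a problem of the form

$$\min_{w\in\mathbb R^d}R(w),\qquad R(w):=\max_{\lambda\in\Lambda}F(w,\lambda),\qquad F:=\sum_{i=1}^Np_iF_i,$$

where only client $i$ has access to $F_i$.

Dunda and Song [1] follow this approach in their algorithm FFALM. They assume that each $F_i$ is PL in $w$ and strongly concave in $\lambda$, and that the client gradients have bounded dissimilarity with constants $(\beta,\zeta)$. (Their symbol for $\zeta$ is $\kappa$.) Their Theorem 1 states an error of $\mathcal O((\Gamma+B_w^2+B_\lambda^2)/T^{2/3})$, where $\Gamma$ measures heterogeneity. The last inequality of their proof also contains the constant $\zeta^2/\mu-\Gamma/2$, and an example in their appendix shows FFALM stalling at a suboptimal point.

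The difficulty is that an average of PL functions need not be PL and may have spurious local minima. Results that assume a PL global objective therefore do not apply. We ask which error floor is unavoidable in this setting, and how quickly it can be reached.

### A. Contributions

- We propose the anchored federated proximal method (AFPM). Its error is at most $\Xi+(1+\theta)\sigma^2/(NET)$ plus a term that decays exponentially in $T$. Here $\theta>0$ is arbitrary and $\sigma^2=\beta^2B_w^2/(2\mu)+B_\lambda^2/(2\rho)$. The floor $\Xi$ is at most half the constant in [1], and the bounded-gradient assumption of [1] is removed.
- We prove that no gradient-based algorithm has a smaller floor, even with exact gradients. The same instances show that $\sigma^2$ is the optimal coefficient, apart from a factor $1+4\mu\rho/L^2$ on its dual part.
- If the global risk is PL, the guarantee holds with $\Xi=0$ and $\beta=1$ under arbitrary heterogeneity. The leading term then contains no factor $L/\mu$ or $L/\rho$, and no logarithm.

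## II. Related Work

We group earlier results by whether training is centralized or federated. In this section, $\epsilon$ is the target accuracy and variances are treated as constants.

### A. PL minimax problems in centralized learning

Stochastic alternating descent ascent needs $\mathcal O(L^5/(\mu^2\rho^4\epsilon))$ samples [2]. Its smoothed variant [3] leads to $\mathcal O(L^3/(\mu^2\rho^2\epsilon))$; see [4]. Guo et al. [5] obtain $\tilde{\mathcal O}(L^2/(\mu\rho^2\epsilon))$ when the sample functions are smooth. These results allow a PL dual or require only that $R$ be PL. On the class they share with this paper, our leading term is $\mathcal O((1/\mu+1/\rho)/\epsilon)$. Finite sums are treated in [6].

Smoothness of the sample functions, which is assumed in [1], is essential for this rate. Without it, PL minimization alone needs $\Omega(L/(\mu^2\epsilon))$ samples in high dimension [7].

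The closest precedent for a sharp constant is streaming SVRG [8], which concerns strongly convex minimization. We take from it the use of geometrically growing anchor batches. Scaman et al. [9] relate the excess risk of PL minimization to the error of gradient estimation.

### B. Minimax problems in FL

Local descent ascent is analyzed in [10], [11]. For a two-sided PL global risk, FESS-GDA [12] needs $\tilde{\mathcal O}(\kappa\chi\min\{\kappa,\chi\})$ rounds, where $\kappa=L/\mu$ and $\chi=L/\rho$. Its per-client sample complexity is $\tilde{\mathcal O}(1/(N\epsilon))$ times a polynomial in $\kappa$ and $\chi$. That result does not cover a PL condition on the clients only.

Sharp floors caused by local updates are known for particular families of algorithms [13]. Our floor applies to all gradient-based algorithms.

AFPM uses three standard tools: the recursive gradient estimator [14], [15], proximal subproblems for weakly convex minimax problems [16], [17], and an accelerated projected step with inexact gradients [18], [19]. The additional ingredient is a choice of output weights that gives the exact floor and the sharp noise coefficient together (Lemma 4).

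## III. Preliminaries

This section fixes the notation, the heterogeneity measures and the communication model.

### A. Notations

The set $\Lambda\subseteq\mathbb R^m$ is nonempty, closed and convex, and $\Pi_\Lambda$ is the projection onto it. Norms are Euclidean. The weights $p_i\ge0$ sum to one, and $R^*:=\inf_wR(w)$. The local risks $F_i$ are differentiable and may be empirical or population risks. We write $x=(w,\lambda)$.

### B. Heterogeneity Measures

The measure used in [1] is $\Gamma:=R^*-\sum_ip_i\inf_w\max_\lambda F_i(w,\lambda)$. We use

$$\psi(\lambda):=\sum_ip_i\inf_wF_i(w,\lambda),\qquad \bar\Gamma:=R^*-\max_{\lambda\in\Lambda}\psi(\lambda).$$

Every value $\psi(\lambda)$ is at most $R^*$ and at most $\sum_ip_i\inf_w\max_{\lambda'}F_i(w,\lambda')$. Hence $\bar\Gamma\ge\max\{\Gamma,0\}$.

### C. Minimax FL Framework

All clients participate in every round. After the server's broadcast, each client draws $E$ fresh independent minibatches $\xi$, evaluates stochastic gradients $g_i(x;\xi)=(g_{i,w},g_{i,\lambda})$, and returns one vector. AFPM evaluates each minibatch at no more than two points.

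The effective sample sizes per round and in total are

$$b:=\frac{E}{\sum_ip_i^2},\qquad n:=bT.$$

For equal weights, $n=NET$.

## IV. AFPM

We describe the algorithm and then state its guarantee. In terms of the constants in Section IV-B, put

$$\nu:=\mu/\beta^2,\qquad\kappa:=L/\nu,\qquad\chi:=L/\rho.$$

### A. Solving the Minimax Problem

Given a small $\tau>0$, set

$$\gamma=2(1+\tau)\kappa,\quad \alpha=(2\chi)^{-1/2},\quad K=\lceil12\kappa/\tau^2\rceil,\quad J=\lceil\log_2(\chi^2/\tau^3)\rceil,\quad I=\lceil2J/\alpha\rceil,$$

$$Q=(I+1)(J+1),\qquad r=\Big\lceil\frac{KQ\chi^2}{\tau^3b}\Big\rceil,\qquad T_0=\frac{KQr+1}{\tau}.$$

The algorithm runs in stages, each with three phases.

*1) Anchor phase.* For $A$ rounds, the clients evaluate gradients at the starting point $x_0=(w_0,\lambda_0)$ of the stage. The server sets

$$\hat g=\sum_i\frac{p_i}{EA}\sum_\xi g_i(x_0;\xi).$$

*2) Proximal phase.* The server approximately solves $K$ successive proximal subproblems by querying points $x_1,x_2,\dots$. A *query* at $x_j$ takes $r$ rounds and updates

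$$\hat g\leftarrow\hat g+\sum_i\frac{p_i}{Er}\sum_\xi\big(g_i(x_j;\xi)-g_i(x_{j-1};\xi)\big).$$

*3) Selection phase.* The server selects the $k$-th proximal iterate with probability $\omega_k/\Omega$, where

$$a_k=(K+1-k)^2,\qquad\omega_k=a_k+\gamma(a_k-a_{k+1}),\qquad\Omega=\sum_{k=1}^K\omega_k.$$

The usual analysis with uniform weights leaves a term proportional to the total decrease of the objective. That term need not be small near the floor. Our weights cancel it.

**Algorithm 1 (AFPM).** The inputs are $(w_0,\lambda_0)$ and $T\ge T_0$. Let $S=\lfloor T/T_0\rfloor$. For $s=1,\dots,S$:

1. Run the anchor phase for $A_s=\lceil(1-\tau)^2\tau^{S-s}T\rceil$ rounds.
2. For $k=1,\dots,K$, set $(w_k,\lambda_k)=\mathrm{Solve}(w_{k-1},\lambda_{k-1})$.
3. Draw $k$ with probability $\omega_k/\Omega$ and reset $(w_0,\lambda_0)\leftarrow(w_k,\lambda_k)$.

Return the final $w_0$ as $\hat w$.

**Subroutine $\mathrm{Solve}(w^0,\lambda^0)$.** Set $w=w^0$ and $v^0=\lambda^0$. For $t=0,\dots,I$:

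1. Set $y^t=(\lambda^t+\alpha v^t)/(1+\alpha)$ if $t<I$, and $y^I=\lambda^I$. Query $(w,y^t)$.
2. Repeat $J$ times: set $w\leftarrow w^0-\hat g_w/(2L)$ and query $(w,y^t)$.
3. If $t<I$, set
$$v^{t+1}=\Pi_\Lambda\Big((1-\alpha)v^t+\alpha y^t+\frac\alpha\rho\hat g_\lambda\Big),\qquad\lambda^{t+1}=(1-\alpha)\lambda^t+\alpha v^{t+1}.$$

Return $(w,\lambda^I)$.

Each call makes $Q$ queries. Its first query is at its input and its last is at its output.

### B. Theoretical Convergence Guarantee

Throughout, $0<\mu,\rho\le L$.

**Definition 1.** A function $h$ on $\mathbb R^d$ is $\mu$-PL if $\inf h>-\infty$ and $\|\nabla h\|^2\ge2\mu(h-\inf h)$ everywhere. A function $h$ on $\Lambda$ is $\rho$-strongly concave if $h+\frac\rho2\|\cdot\|^2$ is concave.

**Assumption 1 (Smoothness and curvature).** For all $i,x,x'$,

$$\mathbb E\|g_i(x;\xi)-g_i(x';\xi)\|^2\le L^2\|x-x'\|^2.$$

Each $F_i(\cdot,\lambda)$ is $\mu$-PL, and each $F_i(w,\cdot)$ is $\rho$-strongly concave.

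**Assumption 2 (Bounded variance).** We have $\mathbb Eg_i=\nabla F_i$, $\mathbb E\|g_{i,w}-\nabla_wF_i\|^2\le B_w^2$ and $\mathbb E\|g_{i,\lambda}-\nabla_\lambda F_i\|^2\le B_\lambda^2$.

**Assumption 3 (Bounded dissimilarity).** For some $\beta\ge1$ and $\zeta\ge0$,

$$\sum_ip_i\|\nabla_wF_i\|^2\le\beta^2\|\nabla_wF\|^2+\zeta^2.$$

These assumptions follow from those of [1], whose Definition 1 requires $L$-smoothness for every sample. By Jensen's inequality, they make $F$ $L$-smooth.

We omit the further assumption $\|\nabla_wF_i\|\le G$ of [1], which is very restrictive on $\mathbb R^d$. A PL function with bounded gradient is bounded. It therefore has nearly stationary points with values near its supremum, and the PL inequality then forces it to be constant.

Define

$$\Xi:=\frac{\zeta^2}{2\mu}-\bar\Gamma,\qquad\sigma^2:=\frac{\beta^2B_w^2}{2\mu}+\frac{B_\lambda^2}{2\rho},$$

$$\mathcal M(w,\lambda):=R(w)-F(w,\lambda)+\frac{\|\nabla_wF(w,\lambda)\|^2}{2L}.$$

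Let $\Delta:=R(w_0)-R^*+\mathcal M(w_0,\lambda_0)$ at the initial point.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose Assumptions 1–3 hold. Let $\theta\in(0,1]$, $\tau=c\theta$ and $T\ge T_0$. Then AFPM uses at most $T$ rounds, and*

$$\boxed{\ \mathbb ER(\hat w)-R^*\le\Xi+(1+\theta)\frac{\sigma^2}{n}+\Delta e^{-T/T_0}.\ }$$

*Up to powers of $\log(2\chi/\theta)$,*

$$T_0=\tilde{\mathcal O}\Big(\frac{\kappa\sqrt\chi}{\theta^3}+\frac{\kappa^2\chi^3}{\theta^8b}\Big).$$

*Proof.* See Appendix A. ∎

Since $\bar\Gamma\ge\max\{\Gamma,0\}\ge\Gamma/4$, we have $\Xi\le\frac12(\zeta^2/\mu-\Gamma/2)$. With the other parameters fixed, the choice $\theta=T^{-1/9}$ gives an error of at most $\Xi+\sigma^2/n+\mathcal O(T^{-10/9})$. The algorithm does not need to know $\zeta$, $\bar\Gamma$, $B_w$ or $B_\lambda$.

The client PL conditions and Assumption 3 enter the proof only through Lemma 1. If instead every $F(\cdot,\lambda)$ is $\mu$-PL, we can apply that lemma to the single function $F$. Theorem 1 then holds with $\beta=1$ and $\Xi=0$, without any dissimilarity assumption. For sufficiently large $E$, accuracy $\epsilon$ takes $\tilde{\mathcal O}(\kappa\sqrt\chi)\log(\Delta/\epsilon)$ rounds. On strongly concave problems, this also improves the round bound of [12].

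## V. Optimality of the Guarantee

The lower bound is stated in the stochastic oracle model. Call an algorithm *admissible* if it draws at most $ET$ minibatches per client and evaluates their function values and gradients at a bounded number of points. This bound may be arbitrarily large, but it must not depend on the instance beyond its dimension and stated constants.

An admissible algorithm may be randomized and adaptive, reuse minibatches, and communicate without restriction. In particular, it may use local training.

**Theorem 2.** *Let $\mu,\rho\le L/2$, $\beta>1$ and $0\le\Xi\le\zeta^2/(2\mu)$. Let $N$ be even, let $N/\beta^2$ be an integer, and let $p_i=1/N$. There is a finite $\Delta_0$, independent of $E$ and $T$, with the following property.*

*For every admissible algorithm and every $\varepsilon>0$, there is an instance that satisfies Assumptions 1–3, has $\Gamma=\bar\Gamma=\zeta^2/(2\mu)-\Xi$ and $\Delta\le\Delta_0$, and on which*

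$$\mathbb ER(\hat w)-R^*\ge\Xi-\varepsilon+\frac{\beta^2B_w^2}{2\mu(n+\beta^2)}+\frac{L^2}{L^2+4\mu\rho}\cdot\frac{B_\lambda^2}{2\rho(n+1)}.$$

*If $\Xi=0$, the value $\beta=1$ is also allowed.*

*Proof.* See Appendix B. ∎

Let $\mathfrak e_T$ be the best worst-case error over instances with these constants, floor $\Xi$, and $\Delta\le\Delta_0$. Since $\varepsilon$ and $\theta$ are arbitrary, the two theorems give

$$\frac{\beta^2B_w^2}{2\mu}+\frac{L^2}{L^2+4\mu\rho}\frac{B_\lambda^2}{2\rho}\le\liminf_{T\to\infty}n(\mathfrak e_T-\Xi)\le\limsup_{T\to\infty}n(\mathfrak e_T-\Xi)\le\frac{\beta^2B_w^2}{2\mu}+\frac{B_\lambda^2}{2\rho}.$$

Taking $\Gamma=B_w=B_\lambda=0$ and $\zeta>0$ shows that a bound without a constant term, such as the one displayed in Theorem 1 of [1], cannot hold under Assumptions 1–3.

## VI. Conclusion

For client-wise PL, strongly concave risks, the optimal error floor is $\zeta^2/(2\mu)-\bar\Gamma$. AFPM approaches it at rate $1/(NET)$. Its primal noise coefficient is optimal, and its dual coefficient is optimal within a factor $1+4\mu\rho/L^2$. We do not close this last factor, and we do not claim that the burn-in $T_0$ is optimal.

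## Appendix A. Proof of Theorem 1

We prove four lemmas and then combine the stages. The letter $C$ denotes absolute constants that may change from line to line and do not depend on $\tau$. We take $\tau$ below a sufficiently small absolute constant.

The function $\psi$ is finite, upper semicontinuous and $\rho$-strongly concave. It therefore has a unique maximizer $\lambda^\circ$. Put

$$\ell:=\psi(\lambda^\circ)+\frac{\zeta^2}{2\mu}=R^*+\Xi.$$

**Lemma 1.** *For all $(w,\lambda)$,*

$$F(w,\lambda)-\ell\le\frac{\|\nabla_wF(w,\lambda)\|^2}{2\nu}-\frac\rho2\|\lambda-\lambda^\circ\|^2.\tag{1}$$

*Moreover, $\Xi\ge0$.*

*Proof.* Averaging the PL inequalities and using Assumption 3 gives

$$2\mu(F(w,\lambda)-\psi(\lambda))\le\beta^2\|\nabla_wF(w,\lambda)\|^2+\zeta^2.$$

Together with $\psi(\lambda)\le\psi(\lambda^\circ)-\frac\rho2\|\lambda-\lambda^\circ\|^2$, this proves (1).

By Danskin's theorem, (1) at the maximizer of $F(w,\cdot)$ gives $R^*-\ell\le\|\nabla R(w)\|^2/(2\nu)$. Since $R$ is smooth and bounded below, $\inf_w\|\nabla R(w)\|=0$. Hence $R^*\le\ell$. ∎

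For Lemmas 2–4, fix a stage and condition on everything before it. All iterates have finite second moments, by induction on the queries.

Let $u=(u_w,u_\lambda)$ be the error of the anchor gradient, and put

$$U_w=\frac{\|u_w\|^2}{2\nu},\qquad U_\lambda=\frac{\|u_\lambda\|^2}{2\rho},\qquad U=U_w+U_\lambda.$$

Then $\mathbb Eu=0$ and $\mathbb EU\le\sigma^2/(bA)$.

After query $j$, write $\hat g=\nabla F(x_j)+u+e_j$. The sequence $(e_j)$ is a martingale with $e_0=0$. Assumption 1 and independence of the minibatches give

$$\mathbb E\|e_j\|^2\le\frac{L^2}{br}\sum_{j'\le j}\mathbb E\|x_{j'}-x_{j'-1}\|^2.\tag{2}$$

Let $\eta_k$ be the maximum of $\mathbb E\|e_j\|^2/L$ over the queries in the first $k$ calls of Solve.

For call $k$, define $z_k=w_{k-1}-u_w/(2L)$ and

$$H_k(w,\lambda)=F(w,\lambda)-\ell+\langle u_\lambda,\lambda-\lambda^\circ\rangle+L\|w-z_k\|^2.$$

This function is $L$-strongly convex and $3L$-smooth in $w$, and $\rho$-strongly concave in $\lambda$. Let $(\bar w_k,\bar\lambda_k)$ be its saddle point, and set

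$$\mathrm{Gap}_k(w,\lambda)=\max_{\lambda'}H_k(w,\lambda')-\min_{w'}H_k(w',\lambda),$$

$$\mathcal G_k=\mathbb E\,\mathrm{Gap}_k(w_{k-1},\lambda_{k-1}),\qquad\epsilon_k=\mathrm{Gap}_k(w_k,\lambda_k),\qquad D_k=L\|w_{k-1}-\bar w_k\|^2.$$

Strong convexity gives $\frac L2\|w_k-\bar w_k\|^2\le\epsilon_k$. Using this and smoothness,

$$L\|w_k-w_{k-1}\|^2\le2D_k+4\epsilon_k,\qquad\|\nabla_wH_k(w_k,\lambda_k)\|^2\le6L\epsilon_k.\tag{3}$$

**Lemma 2.** *We have $\mathbb E\epsilon_k\le C(\tau^3\mathcal G_k+\chi^2\eta_k)$. Every query $x_j$ of call $k$ satisfies*

$$L\,\mathbb E\|x_j-x_{j-1}\|^2\le C(\mathcal G_k+\chi\eta_k).$$

*Proof.* Drop the index $k$. Let $w(\lambda)$ minimize $H(\cdot,\lambda)$, and put $G(\lambda)=H(w(\lambda),\lambda)$ and $V=G(\bar\lambda)$.

The point $w(\lambda)$ is the fixed point of $w\mapsto z-\nabla_wF(w,\lambda)/(2L)$. This map is $\frac12$-Lipschitz in $(w,\lambda)$, so $w(\cdot)$ is $1$-Lipschitz. Thus $G$ is $\rho$-strongly concave, and its gradient $\nabla G(\lambda)=\nabla_\lambda H(w(\lambda),\lambda)$ is $2L$-Lipschitz.

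Let $\delta'_t$ and $\delta_t$ be the values of $L\,\mathbb E\|w-w(y^t)\|^2$ before and after step 2 of iteration $t$. Put $\bar\delta=\max_t\delta_t$ and

$$\mathcal E_t=V-G(\lambda^t)+\frac\rho2\|v^t-\bar\lambda\|^2.$$

Strong convexity and strong concavity give $\delta'_0\le2\mathcal G$ and $\mathbb E\mathcal E_0\le2\mathcal G$.

*Dual steps.* In step 3, write $\hat g_\lambda=\nabla G(y^t)+\tilde e$. Then $\mathbb E\|\tilde e\|^2\le2L(\eta+\delta_t)$.

Put $\tilde v=(1-\alpha)v^t+\alpha y^t$. The updates give $\lambda^{t+1}-y^t=\alpha(v^{t+1}-\tilde v)$, and $L\alpha^2=\rho/2$. Apply smoothness at $y^t$. Then bound the tangent of $G$ at $y^t$ from below, using concavity at $\lambda^t$ and strong concavity at $\bar\lambda$. This yields

$$G(\lambda^{t+1})\ge(1-\alpha)G(\lambda^t)+\alpha V+\frac{\alpha\rho}2\|y^t-\bar\lambda\|^2+\alpha\langle\nabla G(y^t),v^{t+1}-\bar\lambda\rangle-\frac\rho2\|v^{t+1}-\tilde v\|^2.$$

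The projection inequality gives

$$\alpha\langle\hat g_\lambda,v^{t+1}-\bar\lambda\rangle\ge\frac\rho2\big(\|v^{t+1}-\tilde v\|^2+\|v^{t+1}-\bar\lambda\|^2-\|\tilde v-\bar\lambda\|^2\big).$$

Also, $\|\tilde v-\bar\lambda\|^2\le(1-\alpha)\|v^t-\bar\lambda\|^2+\alpha\|y^t-\bar\lambda\|^2$. Combining the three inequalities and applying Young's inequality,

$$\mathcal E_{t+1}\le(1-\alpha)\mathcal E_t+\alpha\langle\tilde e,v^{t+1}-\bar\lambda\rangle\le(1-\alpha)\mathcal E_t+\frac\alpha2\mathcal E_{t+1}+\frac\alpha\rho\|\tilde e\|^2.$$

Hence $\mathbb E\mathcal E_{t+1}\le(1-\alpha/2)\mathbb E\mathcal E_t+4\alpha\chi(\eta+\delta_t)$, and

$$\mathbb E\mathcal E_t\le2(1-\alpha/2)^t\mathcal G+8\chi(\eta+\bar\delta).\tag{4}$$

Both $\lambda^t$ and $v^t$ lie within $\sqrt{2\mathcal E_t/\rho}$ of $\bar\lambda$. Moreover, $\|y^t-\lambda^t\|\le\alpha\|v^t-\lambda^t\|$ and $\lambda^{t+1}-\lambda^t=\alpha(v^{t+1}-\lambda^t)$. Therefore

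$$L\|y^{t+1}-y^t\|^2\le C(\mathcal E_t+\mathcal E_{t+1}).\tag{5}$$

*Primal steps.* Each update in step 2 applies the fixed-point map with an error of norm at most $\|e_j\|/(2L)$. Thus

$$\|w^+-w(y^t)\|^2\le\frac12\|w-w(y^t)\|^2+\frac{\|e_j\|^2}{2L^2}.$$

It follows that $\delta_t\le2^{-J}\delta'_t+\eta$, and that $L\,\mathbb E\|w-w(y^t)\|^2\le\delta'_t+\eta$ throughout step 2.

Since $w(\cdot)$ is $1$-Lipschitz, $\delta'_{t+1}\le2\delta_t+2L\,\mathbb E\|y^{t+1}-y^t\|^2$. By (4) and (5), every $\delta_t'$ is at most $C(\mathcal G+\chi\eta+\chi\bar\delta)$. Consequently,

$$\bar\delta\le C2^{-J}(\mathcal G+\chi\eta+\chi\bar\delta)+\eta.$$

Because $2^{-J}\le\tau^3/\chi^2$, the term in $\bar\delta$ on the right can be absorbed. Using (4) and $(1-\alpha/2)^I\le2^{-J}$, we obtain

$$\bar\delta\le C\Big(\frac{\tau^3\mathcal G}{\chi^2}+\eta\Big),\qquad\mathbb E\mathcal E_I\le C\Big(\frac{\tau^3\mathcal G}{\chi}+\chi\eta\Big).\tag{6}$$

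All $\mathbb E\mathcal E_t$ and $\delta'_t$ are therefore at most $C(\mathcal G+\chi\eta)$. Consecutive queries differ either by one primal update or by a move from $y^t$ to $y^{t+1}$. This proves the second claim.

*Final gap.* Let $w$ be the output. Strong concavity and $\langle\nabla_\lambda H(\bar w,\bar\lambda),\lambda-\bar\lambda\rangle\le0$ give, for every $\lambda\in\Lambda$,

$$H(w,\lambda)\le V+\frac{3L}2\|w-\bar w\|^2+L\|w-\bar w\|\|\lambda-\bar\lambda\|-\frac\rho2\|\lambda-\bar\lambda\|^2\le V+2\chi L\|w-\bar w\|^2.$$

Also,

$$\frac L2\|\bar w-w(\lambda^I)\|^2\le H(\bar w,\lambda^I)-G(\lambda^I)\le\mathcal E_I.$$

Hence $\mathbb E\epsilon\le C\chi(\delta_I+\mathbb E\mathcal E_I)$, and (6) proves the first claim. ∎

**Lemma 3.** *With $\mathcal M_0=\mathcal M(w_0,\lambda_0)$,*

$$\sum_ka_k\mathbb E\epsilon_k\le C\tau^3\Big(K^2(\mathcal M_0+\mathbb EU)+\sum_ka_k\mathbb ED_k\Big).$$

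*Proof.* By (2), Lemma 2 and the choice of $r$,

$$\eta_k\le\frac{C\tau^3}{K\chi^2}\sum_{j\le k}(\mathcal G_j+\chi\eta_k).$$

Absorbing $\eta_k$ gives $\chi^2\eta_k\le C\tau^3K^{-1}\sum_{j\le k}\mathcal G_j$. The weights $a_k$ decrease, so Lemma 2 yields

$$\sum_ka_k\mathbb E\epsilon_k\le C\tau^3\sum_ka_k\mathcal G_k.\tag{7}$$

It remains to bound the initial gaps. By strong convexity,

$$\mathrm{Gap}_k(w,\lambda)\le\max_{\lambda'}H_k(w,\lambda')-H_k(w,\lambda)+\frac{\|\nabla_wH_k(w,\lambda)\|^2}{2L}.\tag{8}$$

The difference $H_{k+1}-H_k$ is an affine function of $w$ alone, with gradient $2L(w_{k-1}-w_k)$. Hence (3) and (8) give $\mathcal G_{k+1}\le C\,\mathbb E(D_k+\epsilon_k)$.

For the first call, let $\lambda'$ maximize $F(w_0,\cdot)$. Strong concavity and Young's inequality give, for every $\lambda\in\Lambda$,

$$F(w_0,\lambda)+\langle u_\lambda,\lambda-\lambda'\rangle\le R(w_0)+U_\lambda.\tag{9}$$

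They also give

$$\langle u_\lambda,\lambda'-\lambda_0\rangle\le U_\lambda+R(w_0)-F(w_0,\lambda_0).$$

Since $\nabla_wH_1(w_0,\lambda_0)=\nabla_wF(w_0,\lambda_0)+u_w$, inequality (8) shows that $\mathcal G_1\le2\mathcal M_0+2\mathbb EU$.

Insert these bounds in (7), use $a_1=K^2$ and $a_{k+1}\le a_k$, and absorb the terms in $\epsilon_k$. ∎

Define the potential

$$\mathcal P(w,\lambda)=R(w)-\ell+\tau\mathcal M(w,\lambda).$$

It may be negative, but it is bounded below by $-\Xi$.

**Lemma 4.** *Let $q=\gamma K^2/\Omega$. Then $0<q\le\tau^2$, and the output $x^+$ of the stage satisfies*

$$\mathbb E\mathcal P(x^+)\le q\,\mathcal P(x_0)+(1+C\tau)\mathbb EU.$$

*Proof.* Since $\Omega\ge K^3/3$ and $\gamma\le4\kappa$, we have $q\le12\kappa/K\le\tau^2$. Put

$$\phi_k=\max_\lambda\big[F(w_k,\lambda)-\ell+\langle u_\lambda,\lambda-\lambda^\circ\rangle\big],\qquad Y_k=F(w_k,\lambda_k)-\ell,\qquad t_k=\|\lambda_k-\lambda^\circ\|.$$

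*Two bounds on $Y_k$.* The definition of $\phi_k$ gives

$$Y_k\le\phi_k+\|u_\lambda\|t_k.\tag{10}$$

The function $\max_\lambda H_k(\cdot,\lambda)$ is $L$-strongly convex with minimizer $\bar w_k$. It exceeds its minimum by at most $\epsilon_k$ at $w_k$, and by at least $D_k/2$ at $w_{k-1}$. Therefore

$$\phi_k+L\|w_k-z_k\|^2\le\phi_{k-1}+\frac{\|u_w\|^2}{4L}-\frac{D_k}2+\epsilon_k.$$

At $(w_k,\lambda_k)$ we have $\nabla_wF=2L(z_k-w_k)+\nabla_wH_k$. By (3) and Young's inequality,

$$\frac{\|\nabla_wF(w_k,\lambda_k)\|^2}{2\nu}\le\gamma L\|w_k-z_k\|^2+\frac{6\kappa}\tau\epsilon_k.$$

Combining the last two inequalities with Lemma 1 gives

$$Y_k\le(1+\tau)U_w+\gamma(\phi_{k-1}-\phi_k)-\kappa D_k-\frac\rho2t_k^2+\frac{C\kappa}\tau\epsilon_k.\tag{11}$$

*Weighted sum.* Multiply (11) by $a_k$ and (10) by $\gamma(a_k-a_{k+1})$, and sum over $k$. Because $a_{K+1}=0$, the terms in $\phi$ add up to

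$$\gamma\sum_k(a_k\phi_{k-1}-a_{k+1}\phi_k)=\gamma K^2\phi_0.$$

Because $a_k-a_{k+1}\le2\sqrt{a_k}$, the terms in $t_k$ satisfy

$$\gamma(a_k-a_{k+1})\|u_\lambda\|t_k-\frac\rho2a_kt_k^2\le4\gamma^2U_\lambda.$$

Thus

$$\sum_k\omega_kY_k\le(1+\tau)\Omega U_w+\gamma K^2\phi_0+4\gamma^2KU_\lambda-\kappa\sum_ka_kD_k+\frac{C\kappa}\tau\sum_ka_k\epsilon_k.\tag{12}$$

The point $\lambda'$ in (9) is fixed before the anchor is drawn, so $\mathbb E\langle u_\lambda,\lambda'-\lambda^\circ\rangle=0$. Hence (9) gives

$$\mathbb E\phi_0\le R(w_0)-\ell+\mathbb EU.\tag{13}$$

*From $Y_k$ to the potential.* Let $\lambda''$ maximize $H_k(w_k,\cdot)$. The point $\lambda_k$ is $\epsilon_k$-optimal for this function, so $\|\lambda''-\lambda_k\|\le\sqrt{2\epsilon_k/\rho}$. For every $\lambda\in\Lambda$,

$$\begin{aligned}F(w_k,\lambda)-F(w_k,\lambda_k)&\le\epsilon_k-\frac\rho2\|\lambda-\lambda''\|^2+\|u_\lambda\|\big(\|\lambda-\lambda''\|+\sqrt{2\epsilon_k/\rho}\big)\\&\le\big(\sqrt{U_\lambda}+\sqrt{\epsilon_k}\big)^2.\end{aligned}$$

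By (3), we also have $\|\nabla_wF(w_k,\lambda_k)\|^2/L\le C(U_w+D_k+\epsilon_k)$. Consequently,

$$\mathcal P(w_k,\lambda_k)\le Y_k+U_\lambda+C\tau(U+D_k)+C\epsilon_k/\tau.$$

Sum this inequality with the weights $\omega_k$, which satisfy $\omega_k\le5\kappa a_k$. Apply (12), (13) and Lemma 3, and note that $\gamma K^2+4\gamma^2K\le C\tau^2\Omega$. The result is

$$\Omega\,\mathbb E\mathcal P(x^+)\le\gamma K^2\big(R(w_0)-\ell+C\tau^2\mathcal M_0\big)+(1+C\tau)\Omega\,\mathbb EU-(1-C\tau)\kappa\sum_ka_k\mathbb ED_k.$$

For small $\tau$, the last term is nonpositive and $C\tau^2\le\tau$. Dividing by $\Omega$ proves the lemma. ∎

*Proof of Theorem 1.* The number of rounds is

$$\sum_sA_s+SKQr\le(1-\tau)T+S(KQr+1)\le T.$$

Apply Lemma 4 to each stage. The factor $q$ is deterministic and positive, so the recursion can be iterated regardless of the sign of $\mathcal P$. Since $\Xi\ge0$, the initial potential is at most $\Delta$. Since $\mathcal M\ge0$, we obtain

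$$\mathbb ER(\hat w)-\ell\le q^S\Delta+(1+C\tau)\sum_{s=1}^S\frac{\tau^{2(S-s)}\sigma^2}{bA_s}\le\tau^{2S}\Delta+\frac{1+C\tau}{(1-\tau)^3}\cdot\frac{\sigma^2}n.$$

For $c$ small enough, the coefficient of $\sigma^2/n$ is at most $1+\theta$, and $\tau\le1/e$. Finally, $S\ge T/(2T_0)$ and $\ell=R^*+\Xi$, which gives the stated bound.

The estimate of $T_0$ follows from $KQ=\mathcal O(\kappa\sqrt\chi J^2/\tau^2)$ and the definition of $r$. ∎

## Appendix B. Proof of Theorem 2

The instance has three blocks, one for each term of the bound. The first block hides a region of low risk, following the classical argument of Nemirovski and Yudin [20]. We construct it so that every client remains PL and the constants are asymptotically tight.

**Lemma 5.** *Let $\Xi>0$ and $\varepsilon>0$. There are smooth functions $f_\pm^j$ on $\mathbb R^2$, $j=0,1,\dots$, and disjoint discs $\mathcal D_1,\mathcal D_2,\dots$ avoiding the origin, with the following properties. For each $j\ge1$, writing $f^j=(f^j_++f^j_-)/2$:*

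1. *The functions $f^j_\pm$ are $L$-smooth and $\mu$-PL, have minimum $0$, and equal $f^0_\pm$ outside a compact subset of the open disc $\mathcal D_j$.*
2. *We have $\frac12(\|\nabla f^j_+\|^2+\|\nabla f^j_-\|^2)\le\beta^2\|\nabla f^j\|^2+\zeta^2$.*
3. *We have $\min f^j=\zeta^2/(2\mu)-\Xi$, while $f^j\ge\zeta^2/(2\mu)-\varepsilon/2$ outside $\mathcal D_j$.*
4. *We have $f^j(0)\le\zeta^2/(2\mu)$ and $\nabla f^j(0)=0$.*

*Proof.* For small $s>0$, put

$$\mu'=\frac{\mu}{(1-s)^2},\qquad h_1=\frac{\zeta}{(1+s)^2\mu'},\qquad h_0=\sqrt{\frac2{\mu'}\Big(\frac{\zeta^2}{2\mu}-\Xi\Big)}.$$

As $s\to0$, the quantity $\mu'h_1^2/2$ tends to $\zeta^2/(2\mu)$ from below. We can therefore choose $s$ so that

$$h_0<h_1,\qquad\frac{\mu'h_1^2}2\ge\frac{\zeta^2}{2\mu}-\frac\varepsilon2,\qquad(1+s)^3\le\beta^2,\qquad\mu'(1+s)^2<L.$$

Let $\varphi:\mathbb R^2\to[0,1]$ be smooth, with compact support in the open unit disc and $\varphi(0)=1$. Let $\mathcal D_j$ have radius $\varrho$ and center $o_j=(0,3\varrho j)$. For $x=(x_1,x_2)\in\mathbb R^2$, define

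$$h(x)=h_1-(h_1-h_0)\varphi\Big(\frac{x-o_j}\varrho\Big),\qquad f^j_\pm(x)=\frac{\mu'}2\big(x_1\mp h(x)\big)^2.$$

For $j=0$, use $h\equiv h_1$.

For large $\varrho$, we have $\|\nabla h\|\le s$. Since $|x_1|\le\varrho$ on $\mathcal D_j$, the Hessian of $f^j_\pm$ has norm at most $\mu'(1+s)^2+\mathcal O(1/\varrho)\le L$, uniformly in $j$. Each $f^j_\pm$ vanishes somewhere because $h$ is bounded and continuous. Moreover,

$$\|\nabla f^j_\pm\|^2\ge2\mu'(1-s)^2f^j_\pm=2\mu f^j_\pm.$$

This proves property 1.

The average is $f^j=\frac{\mu'}2(x_1^2+h^2)$, which gives properties 3 and 4. It also gives $\mu'|x_1|\le\|\nabla f^j\|+s\mu'h_1$. By the Cauchy–Schwarz inequality,

$$\mu'^2x_1^2\le(1+s)\big(\|\nabla f^j\|^2+s\mu'^2h_1^2\big).$$

Therefore

$$\frac{\|\nabla f^j_+\|^2+\|\nabla f^j_-\|^2}2\le(1+s)^2\mu'^2(x_1^2+h_1^2)\le(1+s)^3\|\nabla f^j\|^2+(1+s)^4\mu'^2h_1^2.$$

This proves property 2. ∎

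For the other two blocks we use a special case of the van Trees inequality.

**Lemma 6 ([21]).** *Let $\vartheta$ have density proportional to $\cos^2(\vartheta/(2B))$ on $[-\pi B,\pi B]$. This prior has Fisher information $1/B^2$. Every possibly randomized estimator based on $n'$ independent $\mathcal N(\vartheta,B^2)$ observations satisfies*

$$\mathbb E(\hat\vartheta-\vartheta)^2\ge\frac{B^2}{n'+1}.$$

*Proof of Theorem 2.* Let $\Lambda=\mathbb R$ and $w=(x,y,z)\in\mathbb R^2\times\mathbb R^N\times\mathbb R$, and start at the origin. Put $t=N/\beta^2$ and $\mathcal J_i=\{i,\dots,i+t-1\}$, with indices taken cyclically in $\{1,\dots,N\}$. Client $i$ has the sample function

$$f^j_\pm(x)+\sum_{l\in\mathcal J_i}\Big(\frac\mu2y_l^2-\xi_ly_l\Big)+\frac\mu2z^2+\lambda\Big(\frac L2z-\xi_0\Big)-\frac\rho2\lambda^2.$$

Half of the clients use each sign. The coordinates $\xi_l\sim\mathcal N(\vartheta_l,B_w^2/t)$ and $\xi_0\sim\mathcal N(\vartheta_0,B_\lambda^2)$ are independent. If $\Xi=0$, replace $f_\pm^j$ by $\frac\mu2(x_1\mp\zeta/\mu)^2$. This pair satisfies Assumption 3 even for $\beta=1$.

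*Assumptions.* The blocks depend on disjoint variables. Each sample function is $L$-smooth, because $\mu,\rho\le L/2$. Each local risk is $\mu$-PL in $w$ and $\rho$-strongly concave in $\lambda$. The gradient variances are $B_w^2$ and $B_\lambda^2$.

Every coordinate $y_l$ belongs to a fraction $1/\beta^2$ of the clients, so

$$\frac1N\sum_i\|\nabla_yF_i\|^2=\beta^{-2}\sum_{l=1}^N(\mu y_l-\vartheta_l)^2=\beta^2\|\nabla_yF\|^2.$$

The last block is common to all clients. Together with Lemma 5, this verifies Assumption 3.

The clients have a common minimizer in the $y$ block and a common saddle point in the $(z,\lambda)$ block. Only the first block therefore contributes to the heterogeneity measures, and $\Gamma=\bar\Gamma=\zeta^2/(2\mu)-\Xi$.

*Error decomposition.* Maximizing over $\lambda$ and completing squares gives

$$R(w)-R^*=\big(f^j(x)-\min f^j\big)+\frac1{2\mu\beta^2}\sum_{l=1}^N(\mu y_l-\vartheta_l)^2+\frac{L^2}{2\rho(L^2+4\mu\rho)}\Big(\frac{L^2+4\mu\rho}{2L}z-\vartheta_0\Big)^2.\tag{14}$$

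Draw $j$ uniformly from $\{1,\dots,M\}$. Draw the parameters $\vartheta_l$ independently from the priors in Lemma 6, with $B=B_w/\sqrt t$ for $l\ge1$ and $B=B_\lambda$ for $l=0$. If a variance is zero, set the corresponding parameters to zero. The bounded supports and property 4 give $\Delta\le\Delta_0$, with $\Delta_0$ independent of $E$, $T$, $M$ and $\varepsilon$.

*First term.* This term is nonnegative, which suffices when $\Xi=0$. Otherwise, let $q_0$ bound the number of evaluations made by the algorithm. Fix all randomness other than $j$, and run the algorithm with $f^0_\pm$.

Its evaluation points and output meet at most $q_0+1$ of the discs. For every other $j$, the run with $f^j_\pm$ is identical and ends outside $\mathcal D_j$. By property 3, the first term of (14) has expectation at least $\Xi-\varepsilon$ when $M$ is large.

*Second and third terms.* There are at most $tET=n/\beta^2$ observations of each $\vartheta_l$ with $l\ge1$. All other randomness is independent of that parameter and its observations. Lemma 6 bounds the expectation of the second term below by

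$$\frac N{2\mu\beta^2}\cdot\frac{B_w^2/t}{n/\beta^2+1}=\frac{\beta^2B_w^2}{2\mu(n+\beta^2)}.$$

There are at most $n$ observations of $\vartheta_0$. The third term therefore has expectation at least

$$\frac{L^2}{L^2+4\mu\rho}\cdot\frac{B_\lambda^2}{2\rho(n+1)}.$$

The sum of these bounds holds on average over the instances, so it holds for at least one of them. ∎
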